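\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Et{\widetilde{\mathbb{E}}}
\def\ii{\mathrm{i}}
\def\cN{\mathcal{N}}
\def\cA{\mathcal{A}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\title{Optimal rates in the dependent Lindeberg\\ central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Lindeberg lemma for dependent variables in which consecutive steps overlap. It gives a central limit theorem that contains the one of Bardet, Doukhan, Lang and Ragache. We then apply it to arrays with moments of order $p>2$ whose weak dependence coefficients, in the sense of Doukhan and Louhichi, are $O(r^{-a})$. For every $a>(p-1)/(p-2)$ we determine the exact exponent of the worst-case Kolmogorov distance to the normal law, for causal and for non causal dependence. When $p\le3$ we obtain its exact order. No polynomial decay gives the rate $n^{-1/2}$ for all arrays. For stationary sequences, causal or not, this rate does hold when $p>3$ and $a$ is large enough.
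\end{abstract}

\section{Introduction}

This paper is about the accuracy of the central limit theorem (C.L.T.) for a sum $S_n=X_1+\cdots+X_n$ of weakly dependent variables. Bardet, Doukhan, Lang and Ragache (2007), hereafter BDLR, compare the characteristic function of $S_n$ with a Gaussian one. Their bound is the sum of a Lyapunov term and of
$$
T(n)=\sum_{j=1}^n\big|\cov\big(e^{\ii tS_{j-1}},e^{\ii tX_j}\big)\big|,
$$
and their Theorem 1 deduces a C.L.T. when both terms tend to zero. No time lag separates the two arguments of these covariances. To treat a sample mean one must therefore discard observations, by subsampling or by Bernstein blocks, and the resulting conditions and rates are far from optimal.

We replace each covariance by a determinant in which the past and the present share a stretch of observations. This determinant equals a sum of covariances across gaps, plus a small product, although nothing has been discarded. The theorem of BDLR is the case of an empty shared stretch.

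\medskip
Our applications concern the causal ($\theta$) and non causal ($\lambda$) weak dependence conditions used by BDLR. Suppose that the moments of order $p>2$ are bounded, that the coefficients are $O(r^{-a})$, and that the variances grow linearly. Define $\beta$ by
\begin{equation}\label{beta}
\frac1{1+\beta}=\frac1a+\frac1{p-1},
\end{equation}
and assume $\beta>0$, that is, $a>(p-1)/(p-2)$. We prove that the worst-case Kolmogorov distance to the normal law is
\begin{equation}\label{gamma}
n^{-\min(\beta/2,\,\gamma)+o(1)},\qquad\text{where}\quad
\gamma=\frac{a-1}{2a+1}\ \ (\lambda\text{-dependence}),\qquad
\gamma=\frac{2a-1}{4a}\ \ (\theta\text{-dependence}).
\end{equation}
For $p=2+\delta\le3$, the moment range of the theorem of BDLR, its order is exactly $n^{-\beta/2}$. For stationary sequences and large $a$ the exponent $\gamma$ disappears, and the rate is $n^{-1/2}$ as soon as $\beta>1$.

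\medskip
The closest earlier result is due to Doukhan and Wintenberger (2007), and is restated as Theorem 2 of BDLR. It is a C.L.T. for stationary $\lambda$-dependent sequences with $a>4+2/(p-2)$. Their rate exponent for characteristic functions tends to $1/4$ as $a,p\to\infty$, and they lose more in passing to distribution functions. Neumann (2013) proved a Lindeberg C.L.T. for weakly dependent arrays by a comparison with dependent Gaussian variables, without a rate. For stationary $\theta$-dependent sequences, the C.L.T. in the range $\beta>0$ goes back to Dedecker and Doukhan (2003).

Rates are also known under other hypotheses. Louhichi (2001) treats associated and related sequences. Tikhomirov (1980) obtains $n^{-1/2}\log^2n$ under exponential strong mixing. The rate $n^{-1/2}$ was proved by Rio (1996) under uniform mixing, and by Jirak (2016, 2026) for functions of independent innovations under $\mathbb L^p$ coupling conditions. Dedecker and Rio (2008) and Dedecker, Merlev\`ede and Rio (2009) bound Wasserstein distances under projective conditions. Hafouta and Lepp\"anen (2026) reach $n^{-1/2}$ in the quadratic Wasserstein distance for bounded arrays satisfying a functional correlation bound, a condition stronger than $\lambda$-dependence. Their bound yields $n^{-1/3}$ in Kolmogorov distance. Our results need no filtration, coupling or mixing property.

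\medskip
Section \ref{s2} presents the general lemmas and the C.L.T. Section \ref{s3} recalls weak dependence and fixes the assumptions. The rates and their optimality are stated in Section \ref{s4}, and Section \ref{s5} contains the proofs.

\section{Lindeberg method with overlap}\label{s2}

For bounded complex random variables write $\cov(U,V)=\E UV-\E U\,\E V$ and
$$
D(G_1,Z,G_2)=\E(G_1ZG_2)\,\E Z-\E(G_1Z)\,\E(ZG_2).
$$
Thus $D(G_1,1,G_2)=\cov(G_1,G_2)$. Empty products are equal to $1$.

\begin{lemma}[Lindeberg lemma with overlap]\label{L1}
Let $q\ge0$ be an integer and let $G,z_1,\ldots,z_k$ be bounded complex random variables, with $z_j=1$ for $j\le0$. Put
$$
P_j=Gz_1\cdots z_j,\qquad Z_j=z_{j-q}\cdots z_{j-1},\qquad D_j=D(P_{j-q-1},Z_j,z_j).
$$
If $|\E Z_j|\ge1/2$ for $1\le j\le k$, then, with $r_j=\E(Z_jz_j)/\E Z_j$,
$$
\Big|\E P_k-\E G\prod_{j=1}^kr_j\Big|\le2\sum_{j=1}^k|D_j|\prod_{l=j+1}^k|r_l|.
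$$
\end{lemma}

The next identity creates the gaps: the variable $z_j$ occurs in neither $U_j$ nor $V_j$.

\begin{lemma}\label{L2}
Let $G_1,G_2,z_0,\ldots,z_s$ be bounded complex random variables, and let primes denote an independent copy of this family. Put $w_j=z_jz_j'-1$ and
$$
U_j=(G_1-G_1')\,z_0z_0'\,w_1\cdots w_{j-1},\qquad V_j=(G_2-G_2')\prod_{l=j+1}^sz_lz_l'.
$$
Then
$$
2D(G_1,z_0\cdots z_s,G_2)=\sum_{j=1}^s\cov(U_j,V_j)+\E(U_{s+1}V_s).
$$
\end{lemma}

Expansions in products of factors $z-1$ are classical; see Tikhomirov (1980) and Heinrich (1982). The use of a duplicate system and of its exchange symmetry is borrowed from statistical mechanics; see Ginibre (1970).

Now let $X_{1,k},\ldots,X_{k,k}$ be centered square integrable vectors of $\R^d$, with sum $S_k$. For $t\in\R^d$ take $G=1$ and $z_j=e^{\ii\langle t,X_{j,k}\rangle}$ in Lemma \ref{L1}, and set
$$
T^{(q)}(k)=\sum_{j=1}^k|D_j|,\qquad
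\Lambda_k=\sum_{j=1}^k\E\big(\|X_{j,k}\|^2\wedge\|X_{j,k}\|^3\big),\qquad
\Sigma_k^{(q)}=\sum_{|i-j|\le q}\E X_{i,k}X_{j,k}^\top .
$$

\begin{theorem}[a Lindeberg C.L.T. with overlap]\label{T1}
Fix $q\ge0$ and assume that $\sum_j\E\|X_{j,k}\|^2\le v$ for all $k$. Then
$$
\Big|\E e^{\ii\langle t,S_k\rangle}-e^{-t^\top\Sigma_k^{(q)}t/2}\Big|\le C(q,v,t)\big(\Lambda_k+T^{(q)}(k)\big).
$$
In particular, if $\Lambda_k\to0$, $\Sigma_k^{(q)}\to\Sigma$ and $T^{(q)}(k)\to0$ for each $t$, then $S_k$ converges in law to the centered Gaussian law with covariance $\Sigma$.
\end{theorem}

\begin{proof}
The left side is at most $1+e^{(2q+1)v\|t\|^2}$, so we may suppose that $\Lambda_k$ is small. Let $\mu_j$ be the $j$-th term of $\Lambda_k$. Then $\E\|X_{j,k}\|^2\le\mu_j^{2/3}+\mu_j\le2\mu_j^{1/2}$. Let $S_I$ be the sum over a set $I$ of at most $q+1$ indices. Its characteristic function at $t$ is within $1/2$ of $1$, and Taylor's formula gives
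$$
\log\E e^{\ii\langle t,S_I\rangle}=-\tfrac12\E\langle t,S_I\rangle^2+O\Big(\sum_{j\in I}\mu_j\Big).
$$
Hence $\sum_j|\log r_j|\le C$ and $\sum_j\log r_j=-t^\top\Sigma_k^{(q)}t/2+O(\Lambda_k)$. Lemma \ref{L1} concludes.
\end{proof}

\begin{remark}
For $q=0$ we have $T^{(0)}(k)=T(k)$, and $\Lambda_k\le\sum_j\E\|X_{j,k}\|^{2+\delta}$ for $0<\delta\le1$. So Theorem \ref{T1} contains Theorem 1 of BDLR. (Their alternative hypothesis on smooth test functions, applied to sines and cosines, implies $T(k)\to0$ by Taylor's formula.) The inclusion is strict. If $X_{j,k}=(\cN_j+\cN_{j+1})/\sqrt k$ with independent standard normal $\cN_j$, then $T^{(1)}(k)=0$. Their theorem cannot apply, since it would give the limit variance $2$ instead of $4$.
\end{remark}

\section{Weakly dependent processes}\label{s3}

From now on $X=(X_i)$ is a real family indexed by $\{1,\ldots,n\}$ or by $\Z$. Lipschitz constants refer to the $\ell^1$ norm.

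\begin{definition}[Doukhan and Louhichi, 1999; Doukhan and Wintenberger, 2007]
The family $X$ is weakly dependent with coefficients $(\varepsilon_r)_{r\ge1}$ if
\begin{equation}\label{wd}
\big|\cov\big(g_1(X_{i_1},\ldots,X_{i_u}),g_2(X_{j_1},\ldots,X_{j_v})\big)\big|\le\psi(u\Lip g_1,v\Lip g_2)\,\varepsilon_r
\end{equation}
whenever $i_1\le\cdots\le i_u<i_u+r\le j_1\le\cdots\le j_v$ and $g_1,g_2$ are Lipschitz and bounded by $1$. The choice $\psi(x,y)=y$ defines $\theta$-dependence, and $\psi(x,y)=xy+x+y$ defines $\lambda$-dependence.
\end{definition}

The first condition implies the second. Gaussian and associated sequences whose covariances are $O(r^{-a})$ are $\lambda$-dependent with $\varepsilon_r=O(r^{-a})$. The same holds for two-sided functions of independent innovations that can be approximated in $\mathbb L^1$, within $O(r^{-a})$, by functions of the innovations at distance at most $r$. Section 3 of BDLR lists many more models.

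For an interval $I$ of indices, put $S_I=\sum_{i\in I}X_i$, $\sigma_I^2=\E S_I^2$ and $\phi_I(t)=\E e^{\ii tS_I}$. We use the subscript $n$ when $I=\{1,\ldots,n\}$. Throughout, $2<p<\infty$, $a>(p-1)/(p-2)$ and $B\ge1$.

\medskip\noindent
{\bf Assumption $W(a,p,B)$:} The $X_i$ are centered and $\|X_i\|_p\le B$. Inequality (\ref{wd}) holds with $\varepsilon_r=Br^{-a}$. Every interval with $|I|\ge B$ satisfies $\sigma_I^2\ge|I|/B$.

\medskip
Stationarity is not assumed. All our bounds are uniform under $W(a,p,B)$, so they apply to triangular arrays. For a stationary sequence the first two conditions make the covariances summable, by (\ref{cov}) below. The third then holds for some $B$ exactly when $\sum_{j\in\Z}\E X_0X_j>0$.

\section{Applications under weak dependence}\label{s4}

Let $\beta$ and $\gamma$ be given by (\ref{beta}) and (\ref{gamma}), let $\cN$ be standard normal, and set
$$
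d_n=\sup_x\big|\P(S_n\le x)-\P(\sigma_n\cN\le x)\big|,\qquad
\omega(t)=\begin{cases}t^\beta&\text{if }\beta<1,\\ t\log(e/t)&\text{if }\beta=1,\\ t&\text{if }\beta>1,\end{cases}
\qquad \rho_n=\omega(n^{-1/2}).
$$

\subsection{Rates in the Lindeberg central limit theorem}

\begin{prop}\label{P1}
Assume $W(a,p,B)$ and let $0<\epsilon\le1/2$. Put $\mathcal R_n(t)=nt^{2a-\epsilon}$ under $\lambda$-dependence and $\mathcal R_n(t)=t^{2a-1-\epsilon}$ under $\theta$-dependence. There are positive $C,c,t_0$, depending only on $a,p,B,\epsilon$, such that
$$
\big|\phi_n(t)-e^{-t^2\sigma_n^2/2}\big|\le Cnt^2\omega(t)e^{-cnt^2}+C\,\mathcal R_n(t)\qquad\text{for }1/n\le t\le t_0 .
$$
\end{prop}

Since $a-1>\beta$, it follows that $|\E e^{\ii tS_n/\sigma_n}-e^{-t^2/2}|=O(\rho_n)$ for each fixed $t$. For distribution functions a second term appears.

\begin{theorem}\label{T2}
Assume $W(a,p,B)$. For every $\epsilon>0$ there is $C=C(a,p,B,\epsilon)$ such that
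$$
d_n\le C\big(\rho_n+n^{-\gamma+\epsilon}\big).
$$
\end{theorem}

\subsection{Optimality}

Both terms of Theorem \ref{T2} are needed.

\begin{theorem}\label{T3}
Given $a$ and $p$, there are $B$ and $c>0$ such that the following holds for all large $n$, for each of the two notions of dependence.
\begin{itemize}
\item[(i)] Some stationary sequence satisfying $W(a,p,B)$ has $d_n\ge c\,n^{-\beta/2}$.
\item[(ii)] Some vector $(X_1,\ldots,X_n)$ satisfying $W(a,p,B)$ has $d_n\ge c\,n^{-\gamma}$.
\end{itemize}
Consequently the supremum of $d_n$ under $W(a,p,B)$ is $n^{-\min(\beta/2,\gamma)+o(1)}$. It is of exact order $n^{-\beta/2}$ if $\beta/2<\gamma$.
\end{theorem}

These are worst-case bounds, and the examples depend on $n$. If $p\le3$, then $\beta/2\le(a-2)/(2a+4)<\gamma$. This gives the following complete answer.

\begin{cor}\label{C1}
Let $0<\delta\le1$ and $a>1+1/\delta$. Under $W(a,2+\delta,B)$, with either notion of dependence,
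$$
d_n\le C\,n^{-\frac{a\delta-1-\delta}{2(a+1+\delta)}}.
$$
For large $B$ this order cannot be improved uniformly over the class, even among stationary sequences.
\end{cor}

For comparison, Theorem 2 of BDLR requires stationarity and $a>4+2/\delta$.

\subsection{Stationary sequences}

Since $\gamma<1/2$, no polynomial decay ensures the rate $n^{-1/2}$ for arrays, however many moments exist. Stationarity removes this obstruction.

\begin{theorem}\label{T4}
There is an absolute constant $a_0$ with the following property. If $(X_i)_{i\in\Z}$ is strictly stationary and satisfies $W(a,p,B)$ with $a\ge a_0$, for either notion of dependence, then
$$
d_n\le C(a,p,B)\,\rho_n .
$$
In particular, $d_n\le Cn^{-1/2}$ if moreover $p>3$ and $a>2(p-1)/(p-3)$.
\end{theorem}

\begin{remark}
The proof gives $a_0=10^8$, a value that we have not tried to optimize. Two questions remain open. We do not know the best exponent for stationary sequences when $a<a_0$ and $\beta/2>\gamma$. Nor do we know whether $\epsilon$ can be removed from Theorem \ref{T2} when $\beta/2\ge\gamma$.
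\end{remark}

\section{Proofs}\label{s5}

\begin{proof}[Proof of Lemma \ref{L1}]
We have $D_j=\E P_j\,\E Z_j-\E P_{j-1}\,\E(Z_jz_j)$. Hence $\E P_j=r_j\E P_{j-1}+D_j/\E Z_j$, and it suffices to iterate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Expanding the product gives $\E(U_1V_0)=2D(G_1,z_0\cdots z_s,G_2)$. Since $V_{j-1}=(1+w_j)V_j$, we have $U_jV_{j-1}=U_jV_j+U_{j+1}V_j$. Therefore $U_1V_0=\sum_{j=1}^sU_jV_j+U_{s+1}V_s$. Exchanging the two copies changes the sign of $U_j$, so $\E U_j=0$ and $\E U_jV_j=\cov(U_j,V_j)$.
\end{proof}

\subsection*{Proofs of Proposition \ref{P1} and Theorem \ref{T2}}

Assumption $W(a,p,B)$ is in force. The constants $C,c,t_0$ depend only on $a,p,B$ and on the auxiliary parameters $\nu,\eta,\epsilon$. We decrease $t_0\le1$ when needed.

Inequality (\ref{wd}) extends, up to a constant factor, to complex functions bounded by a constant. If $X'$ is an independent copy of $X$, the pairs $(X_i,X_i')$ satisfy (\ref{wd}) with $2\varepsilon_r$, because
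$$
\cov(g_1,g_2)=\E\cov(g_1,g_2\mid X')+\cov\big(\E(g_1\mid X'),\E(g_2\mid X')\big).
$$

We shall need a standard truncation bound. Let $1\le M\le\infty$, and let $U_i$ be a $1$-Lipschitz function of $X_i$ with $\|U_i\|_p\le2B$ and $|U_i|\le2M$. Let $k\in\{2,3,4\}$ and $s=\min(k,3,p)$. For $i_1\le\cdots\le i_k$ and $r=i_{l+1}-i_l$,
\begin{equation}\label{prod}
\big|\cov(U_{i_1}\cdots U_{i_l},U_{i_{l+1}}\cdots U_{i_k})\big|\le CM^{k-s}(1+r)^{-a(p-s)/(p-1)}.
\end{equation}
To see this, clip each variable at $\pm A$, where $A=(1+r)^{a/(p-1)}$. By (\ref{wd}), or trivially if $r=0$, the clipped covariance is at most $C(A\wedge2M)^{k-1}A^{1-p}\le CM^{k-s}A^{s-p}$. Clipping changes the expectation of the product by at most $2\E(Z^k\mathbf 1_{Z>A})\le CM^{k-s}A^{s-p}$, where $Z=\max_j|U_{i_j}|$. The same bound applies to the product of the two expectations, by making the two groups independent. This proves (\ref{prod}).

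The case $k=2$, $M=\infty$ (with $M^0=1$) gives
\begin{equation}\label{cov}
|\E X_iX_{i+r}|\le C(1+r)^{-b},\qquad b=\frac{a(p-2)}{p-1}=1+\frac{a\beta}{1+\beta},\qquad\text{so that}\quad\sigma_I^2\le C|I|.
\end{equation}

\begin{lemma}\label{L3}
Let $J$ be an interval and let $\nu,g\ge1$ be integers with $2\nu g\le|J|$. Let $u,v\ge|J|$ and $L\ge|t|$. Let $G_1$ be a function of at most $u$ variables to the left of $J$, and $G_2$ a function of at most $v$ variables to its right. If both are $L$-Lipschitz and bounded by $1$, then
$$
\big|D(G_1,e^{\ii tS_J},G_2)\big|\le C\big((t^2g)^{\nu/2}+\psi(uL,vL)\,g^{-a}\big).
$$
\end{lemma}

\begin{proof}
Cut $J$ into consecutive intervals $J_0,\ldots,J_{2\nu}$ with $|J_j|=g$ for $j\ge1$, and apply Lemma \ref{L2} with $z_j=e^{\ii tS_{J_j}}$. The functions $U_j$ and $V_j$ are bounded by $C$ and are $CL$-Lipschitz. They depend on at most $2u$ and $2v$ pairs $(X_i,X_i')$, which lie on opposite sides of $J_j$. Thus $|\cov(U_j,V_j)|\le C\psi(uL,vL)g^{-a}$.

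The last term in Lemma \ref{L2} is at most $C\,\E|w_1w_3\cdots w_{2\nu-1}|$. These factors are separated by gaps of length $g$. Applying (\ref{wd}) $\nu-1$ times replaces the expectation by $\prod_{j}\E|w_{2j-1}|$, at a cost of $C\psi(uL,vL)g^{-a}$. Finally, $\E|w_j|\le C|t|\sqrt g$ by (\ref{cov}).
\end{proof}

Fix $0<\eta\le1/2$ and an integer $\nu\ge(4a+6)/\eta$. For $0<t\le t_0$ define
$$
M=t^{-(1+\beta)/(p-1)},\qquad\ell=\lceil t^{-(1+\beta)/a}\rceil,\qquad m=\lceil t^{\eta-2}\rceil .
$$
By (\ref{beta}) and (\ref{cov}),
\begin{equation}\label{scales}
\ell M\le2/t,\qquad\ell^{-a}\le M^{1-p}=t^{1+\beta},\qquad\ell^{1-b}\le t^\beta,\qquad\ell\le m,\qquad\max(t,t^\beta)\le\omega(t).
\end{equation}
If $|I|\le4m$, then $|\phi_I(t)-1|\le Ct^\eta\le1/10$. We may thus set $e(I)=\log\phi_I(t)+t^2\sigma_I^2/2$, with the principal logarithm.

\begin{lemma}\label{L4}
If $|I|\le4m$, then $|e(I)|\le C\max(|I|,\ell)\,t^2\omega(t)$.
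\end{lemma}

\begin{proof}
\emph{Step 1: $|I|\le2\ell$.} Let $U_i$ be $X_i$ clipped at $\pm M$ and recentered, and let $S'=\sum_{i\in I}U_i$. Then
$$
|S'|\le8/t,\qquad\E|S_I-S'|\le C\ell M^{1-p},\qquad\E(S_I-S')^2\le C\ell^2M^{2-p}.
$$
With (\ref{scales}) this gives
$$
|\phi_I(t)-\E e^{\ii tS'}|+t^2|\sigma_I^2-\E S'^2|\le C\ell t^{2+\beta}.
$$

We bound the third and fourth moments of $S'$ by splitting each ordered tuple of indices at its largest gap $r$, as in Doukhan and Louhichi (1999). There are at most $C\ell(1+r)$ such triples and $C\ell(1+r)^2$ such quadruples. The expectation of the product equals the covariance across the gap, except for a quadruple split in the middle. That case adds a product of two pair covariances, and these products sum to at most $C\ell^2$. By (\ref{prod}), with $s=\min(3,p)$,
$$
|\E S'^3|\le C\ell\,\Gamma,\qquad\E S'^4\le C\ell^2+C\ell^2M\Gamma,\qquad\text{where}\quad\Gamma=M^{3-s}\sum_{r=1}^{2\ell}r^{1-a(p-s)/(p-1)}.
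$$
If $p\le3$, then $\Gamma\le C\ell^2M^{3-p}\le Ct^{\beta-1}$. If $p>3$, the exponent of $r$ equals $-1+a(1-\beta)/(1+\beta)$. In every case $t\Gamma\le C\omega(t)$. Also $\ell^2t^4\le2\ell t^3$. A fourth order Taylor expansion of $\E e^{\ii tS'}$, together with $|\log\phi_I-(\phi_I-1)|\le C\ell^2t^4$, now gives $|e(I)|\le C\ell t^2\omega(t)$.

\emph{Step 2: doubling.} In this step all intervals, and all unions of adjacent intervals, have length at most $4m$. Put $\ell_k=2^k\ell$. Let $I,J,K$ be consecutive intervals with $|J|=\ell_k$ and $|I|,|K|\le2\ell_k$. Writing unions by juxtaposition,
\begin{equation}\label{second}
e(IJK)+e(J)-e(IJ)-e(JK)=\log\Big(1+\frac{D(e^{\ii tS_I},e^{\ii tS_J},e^{\ii tS_K})}{\phi_{IJ}(t)\phi_{JK}(t)}\Big)+t^2\,\E S_IS_K .
\end{equation}
Apply Lemma \ref{L3} with $g=\lfloor\ell_k/(2\nu)\rfloor$, then (\ref{cov}), the inequality $b<a$, and (\ref{scales}). The modulus of (\ref{second}) is at most
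$$
C\big(t^3+t\ell_k^{1-a}+t^2\ell_k^{2-b}\big)\le C2^{k\alpha}\ell t^2\omega(t),\qquad\text{where }\alpha=\max(2-b,1/2)<1 .
$$

Let $e_k$ be the supremum of $|e(I)|$ over $|I|\le\ell_k$. Let $f_k$ be the supremum of $|e(IJ)-e(I)-e(J)|$ over adjacent intervals of lengths at most $\ell_k$. Given two adjacent intervals of lengths at most $\ell_{k+1}$, shorten each in turn, if necessary, to its $\ell_k$ points nearest to the other. Each shortening changes $e(IJ)-e(I)-e(J)$ by an expression of the form (\ref{second}). Hence
$$
f_{k+1}\le f_k+C2^{k\alpha}\ell t^2\omega(t),\qquad e_{k+1}\le2e_k+f_k .
$$
By Step 1, $e_0+f_0\le C\ell t^2\omega(t)$. So $f_k\le C2^{k\alpha}\ell t^2\omega(t)$. Since $\alpha<1$, it follows that $2^{-k}e_k\le C\ell t^2\omega(t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Take $\eta=\epsilon/a$. If $n<m$, then $nt^2\le1$ and $\ell\le2/t\le2n$, so Lemma \ref{L4} gives the result.

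Now let $J$ be any interval with $|J|\ge m$. Cut it into consecutive blocks $J_1,\ldots,J_k$ with lengths in $[m,2m)$, and put $J_0=\emptyset$. We use Lemma \ref{L1} with $q=1$ and $z_j=e^{\ii tS_{J_j}}$. By Lemma \ref{L4},
$$
r_j=\exp\big(-t^2v_j/2+O(mt^2\omega(t))\big),\qquad\text{where }v_j=\sigma_{J_j}^2+2\E S_{J_{j-1}}S_{J_j}.
$$
By (\ref{cov}), $|\E S_{J_{j-1}}S_{J_j}|\le C\sum_{r\ge1}\min(r,m)r^{-b}=o(m)$. Thus $v_j\ge m/(2B)$ when $t_0$ is small. Also $|\sigma_J^2-\sum_jv_j|\le C|J|m^{1-b}\le C|J|t^\beta$. Therefore
\begin{equation}\label{ratios}
|r_j|\le e^{-cmt^2},\qquad\Big|\prod_{j=1}^kr_j-e^{-t^2\sigma_J^2/2}\Big|\le C|J|t^2\omega(t)e^{-c|J|t^2}.
\end{equation}

Take $J=\{1,\ldots,n\}$ and $G=1$, so that $D_1=0$. For $j\ge2$, Lemma \ref{L3} with $g=\lfloor m/(2\nu)\rfloor$ gives $|D_j|\le C\psi(nt,2mt)m^{-a}$. Indeed, the other term of that lemma is at most $Ct^{2a}\le Cm^{-a}$, and $mt\ge1$. Summing the geometric series in Lemma \ref{L1},
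$$
\Big|\phi_n(t)-\prod_{j=1}^kr_j\Big|\le C\,\frac{\psi(nt,2mt)}{mt^2}\,m^{-a}.
$$
The right side is at most $Cnm^{-a}$ under $\lambda$-dependence and at most $Ct^{-1}m^{-a}$ under $\theta$-dependence. It remains to note that $m^{-a}\le t^{2a-\epsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We may suppose that $n$ is large and $\epsilon\le1/2$. For $t\le1/n$ use the bound $|\phi_n(t)-e^{-t^2\sigma_n^2/2}|\le Cnt^2$. For larger $t$ use Proposition \ref{P1} and $\omega(t)\le\max(1,t\sqrt n)\rho_n$. For $T\le t_0$ this gives
\begin{equation}\label{integral}
\int_0^T\big|\phi_n(t)-e^{-t^2\sigma_n^2/2}\big|\,\frac{dt}t\le C\rho_n+C\,\mathcal R_n(T).
\end{equation}
By Esseen's inequality (Petrov, 1995, Chapter 5), $d_n$ is at most a constant times the sum of this integral and $1/(T\sigma_n)$. Choose $T=n^{\gamma-1/2}$. Under $\lambda$-dependence, $T=n^{-3/(4a+2)}$ and $nT^{2a}=n^{-\gamma}$. Under $\theta$-dependence, $T=n^{-1/(4a)}$ and $T^{2a-1}=n^{-\gamma}$. In both cases $\mathcal R_n(T)+1/(T\sigma_n)\le Cn^{-\gamma+\epsilon}$.
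\end{proof}

\subsection*{Proof of Theorem \ref{T3}}

\begin{proof}[Proof of (i)]
Put $m=\lceil n^{(1+\beta)/(2a)}\rceil$, $M=\sqrt n/m$ and $\pi_n=nM^{-p}/m$. By (\ref{beta}), $M\to\infty$, $M^{1-p}\sim m^{-a}$ and $\pi_n\sim n^{-\beta/2}$. Let $\mu$ give mass $M^{-p}/2$ to each of $\pm1$, and the remaining mass to $0$. Let $(\zeta_i)$ be the stationary chain that, at each step, draws a new value from $\mu$ with probability $1/m$ and otherwise keeps its value. Set $X_i=\cN_i+M\zeta_i$, where the $\cN_i$ are standard normal, independent of each other and of $\zeta$.

The moments of order $p$ are bounded and $\sigma_I^2\ge|I|$. To check (\ref{wd}), restart the chain at time $i_u$ from an independent value with law $\mu$, and keep all later draws. The new future has the same law and is independent of the past. At lag at least $r$ it differs from the old one by at most $2M^{1-p}e^{-r/m}\le Cr^{-a}$ in $\mathbb L^1$. So $X$ is $\theta$-dependent and satisfies $W(a,p,B)$ with $B$ independent of $n$.

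In law, $S_n/\sqrt n=\cN+U$, where $U=m^{-1}\sum_{i=1}^n\zeta_i$ is independent of $\cN$ and $s^2:=\E U^2\le2\pi_n$. Take $\lfloor n/(2m)\rfloor$ disjoint stretches of length $2m$ in $\{1,\ldots,n\}$. For each, consider the event that a draw occurs in its first half, none occurs in its second half, and the last value drawn is not zero. These events are independent and have probability at least $cM^{-p}$, so their union has probability at least $c\pi_n$. On this union, given the times and moduli of the draws, $U$ is a sum of independent symmetric terms, one of which has modulus at least $1$. Hence $\P(|U|\ge1)\ge c\pi_n$.

The function $e^{-x^2/2}$ has total variation $2$. Integrating it against the laws of $S_n/\sqrt n$ and $\sigma_n\cN/\sqrt n$ gives
$$
2\sqrt2\,d_n\ge\E e^{-U^2/4}-(1+s^2/2)^{-1/2}\ge\E\big(e^{-U^2/4}-1+U^2/4\big)-s^4\ge c\pi_n-4\pi_n^2 .
$$
This proves (i).
\end{proof}

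\begin{proof}[Proof of (ii)]
Fix a real even Schwartz function $f$ with $|f|\le1/2$ and $f(0)>0$, whose Fourier transform is supported in $\{1\le|t|\le2\}$. Put
$$
L=n^{1/2-\gamma},\qquad h=f(\cdot/L),\qquad h_k(y)=\E h(y+\sqrt k\,\cN),\qquad\tau_k=e^{-k/(4L^2)}.
$$
The Fourier transform of $h_k(L\,\cdot)$ is that of $f$ multiplied by $e^{-kt^2/(2L^2)}$. Each of its Schwartz seminorms is therefore $O(\tau_k)$, and
\begin{equation}\label{heat}
\|h_k\|_\infty+\|h_k''\|_\infty+\|h_k'\|_1+L^{-1}\|h_k\|_1\le C\tau_k .
\end{equation}
For $k\ge n/3$, $\tau_k$ decays faster than any power of $n$.

Let $\P_0$ be the standard Gaussian law on $\R^n$. Give $(X_1,\ldots,X_n)$ the density $1+h(S_n)-h_n(0)$ with respect to $\P_0$. For large $n$ this density is even and takes its values in $[1/4,2]$. So the $X_i$ are centered, their moments are bounded, and $\sigma_I^2\ge|I|/4$. Gaussian integration by parts gives $\sigma_n^2=n+n^2h_n''(0)=n+o(1)$. For small fixed $c_0,c_1>0$, the density exceeds $1+c_1$ on $\{|S_n|\le c_0L\}$. It follows that $d_n\ge cL/\sqrt n=cn^{-\gamma}$.

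It remains to check (\ref{wd}). Put $x_1=u\Lip g_1$ and $x_2=v\Lip g_2$. Let $n_j$ be the number of distinct variables in $g_j$, and let $Z_j$ be their sum. Then $k:=n-n_1-n_2\ge r-1$. Define $G_j(s)=\E_0(g_j\mid Z_j=s)-\E_0g_j$. Under $\P_0$, changing $s$ to $s'$ translates each of the $n_j$ variables by $(s'-s)/n_j$. Thus
$$
|G_j|\le2,\qquad\Lip G_j\le\frac{x_j}{n_j},\qquad|G_j(s)|\le\frac{x_j}{n_j}\big(|s|+\sqrt{n_j}\big),\qquad\E_0G_j(Z_j)^2\le\frac{x_j^2}{n_j}.
$$
Moreover
$$
\cov(g_1,g_2)=\Xi-\prod_{j=1}^2\E_0\big[G_j(Z_j)h_{n-n_j}(Z_j)\big],\qquad\text{where }\ \Xi=\E_0\big[G_1(Z_1)G_2(Z_2)h_k(Z_1+Z_2)\big].
$$
The product is at most $Cx_2\tau_{n-n_1}\tau_{n-n_2}\le Cx_2\tau_n\le Cx_2r^{-a}$ in modulus. A first bound for $\Xi$ is
\begin{equation}\label{xi1}
|\Xi|\le Cx_2n_2^{-1/2}\tau_k .
\end{equation}
For a second one, let $\varphi$ be the density of $Z_1$ under $\P_0$, and put $\Gamma(y)=\int G_1(s)\varphi(s)h_k(s+y)\,ds$. Then $\Xi$ is the covariance under $\P_0$ of $G_2(Z_2)$ and $\Gamma(Z_2)$, so $|\Xi|\le x_2\|\Gamma'\|_\infty$. We have $\|G_1\varphi\|_\infty\le Cn_1^{-1/2}$ and $\|(G_1\varphi)'\|_\infty\le Cx_1n_1^{-3/2}$. Placing the derivative on either factor and using (\ref{heat}),
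\begin{equation}\label{xi2}
|\Xi|\le Cx_2\tau_k\min\big(n_1^{-1/2},\,Lx_1n_1^{-3/2}\big).
\end{equation}

If $k\ge n/3$, then (\ref{xi1}) gives $|\Xi|\le Cx_2r^{-a}$. Otherwise $\max(n_1,n_2)\ge n/3$. Use (\ref{xi1}), (\ref{xi2}), and (\ref{xi2}) with the two indices exchanged. Since $\tau_k\le CL^{2a}r^{-a}$, we obtain
$$
|\Xi|\le Cr^{-a}\min\big(x_2L^{2a}n^{-1/2},\ x_1x_2L^{2a+1}n^{-3/2}\big).
$$
In the $\theta$ case $L^{2a}=n^{1/2}$, and in the $\lambda$ case $L^{2a+1}=n^{3/2}$. This proves (\ref{wd}) in both cases.
\end{proof}

The last assertion of Theorem \ref{T3} and Corollary \ref{C1} follow from (i), (ii) and Theorem \ref{T2}.

\subsection*{Proof of Theorem \ref{T4}}

It suffices to treat $\lambda$-dependence, with $a\ge10^8$ and $n$ large. We average a test function of $S_n$ over translates of the sample, in the spirit of van der Corput's method. This replaces a narrow test function by a wider one multiplied by a local weight, and the operation can be repeated. We first record a consequence of (\ref{ratios}).

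\begin{lemma}\label{L5}
Let $|t|\le t_0$, $u\ge|J|$ and $L\ge1$. Let $G_1$ and $G_2$ be $L$-Lipschitz functions, bounded by $1$, of at most $u$ variables to the left and to the right of $J$ respectively. Then
$$
\big|\E(G_1e^{\ii tS_J}G_2)\big|\le Ce^{-c|J|t^2}+Cu^3L^2|t|^a .
$$
\end{lemma}

\begin{proof}
We may suppose $t>0$. Take $\eta=1/2$. If $|J|<m$ the bound is trivial. Otherwise use the blocks of (\ref{ratios}), and Lemma \ref{L1} with $G=G_1$. We have $|D_1|\le2$. By Lemma \ref{L3}, the other $D_j$ and $D(P_{k-1},z_k,G_2)$ are at most $Cu^2L^2t^a$ in modulus. So $|\E P_k|$ satisfies the stated bound. To conclude, note that $|\E(P_kG_2)|\,|\E z_k|\le|\E P_k|+|D(P_{k-1},z_k,G_2)|$.
\end{proof}

Put $W_i=X_{i+1}+\cdots+X_{i+n}$ and $\xi_i=W_i-W_{i-1}=X_{i+n}-X_i$. Each $V_i=W_i-W_0$ is a linear function of the sequence $\xi$. For a function of $\xi$, let $\Et$ denote the expectation when $\xi_i$ is replaced by $X_i'-X_i$, where $X'$ is an independent copy of $X$. Under $\Et$ the sequence $\xi$ is stationary and satisfies $W(a,p,2B)$.

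A \emph{weight} is a real function of finitely many coordinates of $\xi$, of the form $Y=\int\exp(\ii\sum_jt_j\xi_j)\,\mu(dt)$, where $\mu$ is a complex measure. Set
$$
\|Y\|_*=\int\big(1+\max_j|t_j|\big)^2\,|\mu|(dt).
$$
This norm is submultiplicative, and it dominates both $\|Y\|_\infty$ and $\Lip Y$. An \emph{$R$-atom} is a pair $(Y,\kappa)$ with the following three properties.
\begin{itemize}
\item $Y$ is a weight depending on $(\xi_j)_{|j|\le R}$, and $\|Y\|_*\le R^4$.
\item $\kappa(y)=\int e^{\ii ty}\hat\kappa(t)\,dt$ is real and $|\kappa(y)|\le R^3/(1+y^2)$. The function $\hat\kappa$ is bounded by $R^3$ and vanishes for $|t|>R^{-1/1000}$.
\item Either $\Et Y=0$, or $|\hat\kappa(t)|\le R^3|t|$ for all $t$.
\end{itemize}
Let $\cA(R)$ be the supremum of $|\E[Y\kappa(S_n-x)]|$ over all $R$-atoms and all $x\in\R$. Let $Q=\sup_x\P(|S_n-x|\le1)$.

Below, $R\ge R_*$, where $R_*$ is a large constant depending only on $a,p,B$. We put $N=R^{1000}$, and $m$ now denotes $\lfloor N/2\rfloor$. Given an $R$-atom, let $Y_i=Y((\xi_{i+j})_j)$ and
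$$
F(y)=\frac1m\sum_{i=1}^mY_i\,\kappa(y+V_i),\qquad H=\int F(y)^6\,dy .
$$
By stationarity,
\begin{equation}\label{average}
\E[Y\kappa(S_n-x)]=\E F(S_n-x).
\end{equation}
The next estimate follows the Fourier method for local times (Berman, 1969).

\begin{lemma}\label{L6}
$H$ is a weight depending on $(\xi_j)_{|j|\le N}$. It satisfies $\|H\|_*\le CR^{42}$ and $\Et H\le R^{60}N^{-4}$.
\end{lemma}

\begin{proof}
For $1\le i_1\le\cdots\le i_6\le m$, with $s_0=s_6=0$,
$$
\int\prod_{l=1}^6\kappa(y+V_{i_l})\,dy=2\pi\int_{\R^5}\prod_{l=1}^6\hat\kappa(s_{l-1}-s_l)\,\exp\Big(\ii\sum_{l=1}^5s_l(V_{i_{l+1}}-V_{i_l})\Big)\,ds .
$$
On the support of the integrand, $|s_l|\le5R^{-1/1000}\le t_0$. This shows that $H$ is a weight with the stated window and norm. Now put
$$
\Theta=\Et\Big[\prod_{l=1}^6Y_{i_l}\,\exp\Big(\ii\sum_{l=1}^5s_l(V_{i_{l+1}}-V_{i_l})\Big)\Big].
$$
Let $g_l=1+i_{l+1}-i_l$ for $1\le l\le5$, let $g_0=g_6=\infty$, and let $\delta_l=g_{l-1}^{-1/2}+g_l^{-1/2}$ for $1\le l\le6$.

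\emph{Large frequencies.} Suppose that $|s_l|>Rg_l^{-1/2}$ for some $l\le5$. Then $g_l>R^2$, so the interval $J=\{j:i_l+R<j<i_{l+1}-R\}$ has length at least $g_l/2$. The variables indexed by $J$ enter only through $\exp(\ii s_l\sum_{j\in J}\xi_j)$. Since $|s_l|^a\le CN^{-100}$, Lemma \ref{L5} gives
$$
|\Theta|\le CR^{24}\big(e^{-cR^2}+N^{-97}\big)\le N^{-10}.
$$

\emph{Small frequencies.} Suppose that $|s_l|\le Rg_l^{-1/2}$ for all $l$, so that $|s_{l-1}|+|s_l|\le R\delta_l$. We claim that
\begin{equation}\label{gain}
|\Theta|\prod_{l=1}^6|\hat\kappa(s_{l-1}-s_l)|\le CR^{54}\prod_{l=1}^6\delta_l .
\end{equation}
This is immediate if $|\hat\kappa(t)|\le R^3|t|$, so assume $\Et Y=0$. Call $l$ \emph{isolated} if $g_{l-1}$ and $g_l$ both exceed $R^2$. For such an $l$, let $u_l$ be the factor of the exponential that involves the $\xi_j$ with $|j-i_l|\le2R$. Then $\Et|u_l-1|\le CR^2\delta_l$.

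Replace these factors $u_l$ by $u_l-1$, one at a time. Each replacement changes the expectation by a term $\Et(G_1Y_{i_l}G_2)$, where $G_1$ involves only indices $j<i_l-2R$ and $G_2$ only indices $j>i_l+2R$. Since $\Et Y=0$, two applications of (\ref{wd}) bound this term by $CR^{24}N^2R^{-a}$. After all replacements, the expectation is at most $R^{24}\,\Et\prod|u_l-1|$ in modulus. The windows of the $u_l$ are more than $R$ apart, so by (\ref{wd}) the last expectation factorizes up to $CN^2R^{-a}$. Hence
$$
|\Theta|\le CR^{24}\prod_{l\text{ isolated}}R^2\delta_l+N^{-10}.
$$
If $l$ is not isolated, then $R^2\delta_l\ge1$. Also $\prod_l\delta_l\ge N^{-3}$. So $|\Theta|\le CR^{36}\prod_l\delta_l$, which proves (\ref{gain}).

Integrating in $s$ and summing over the indices,
$$
\Et H\le CR^{18}N^{-10}+CR^{59}m^{-5}\sum_{g_1,\ldots,g_5=1}^m\ \prod_{l=1}^5g_l^{-1/2}\prod_{l=1}^6\delta_l .
$$
Expand $\prod_l\delta_l$. Each of its six factors selects an adjacent gap, and a gap can be selected at most twice. So at least three of the five gaps are selected. A selected gap contributes at most $C\log m$ to the sum, and any other gap at most $C\sqrt m$. The sum is thus at most $Cm\log^5m$, and the lemma follows.
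\end{proof}

\begin{lemma}\label{L7}
We have $\cA(R)\le N^{-0.04}Q+2\cA(N)$. If $N=n/4$, we also have $\cA(R)\le3N^{-0.65}$.
\end{lemma}

\begin{proof}
The spectrum of $F$ lies in $[-1,1]$, so $F$ equals its convolution with a fixed Schwartz function. H\"older's inequality gives $\|F\|_\infty^6\le C_1H$. With $\tau=N^{-0.65}$, it follows that
$$
\|F\|_\infty\le Y':=\tau+C_1\tau^{-5}H .
$$
By Lemma \ref{L6}, $\|Y'\|_*\le N^4/2$ and $\Et Y'\le\tau(1+C_1N^{-0.04})\le2\tau$.

Suppose that $N=n/4$. The families $(X_j)_{|j|\le N}$ and $(X_{j+n})_{|j|\le N}$ are then at distance at least $n/2$. Apply (\ref{wd}) to $\exp(-\ii\sum t_jX_j)$ and $\exp(\ii\sum t_jX_{j+n})$, and integrate against the measure that defines $Y'$. This gives $|\E Y'-\Et Y'|\le CN^2\|Y'\|_*n^{-a}\le\tau$. With (\ref{average}), the second assertion follows.

For the first assertion we use the Fej\'er kernel $K(y)=\int(1-|t|)_+e^{\ii ty}dt$. It satisfies $0\le K(y)\le\min(1,4/y^2)$ and $1-K(y)\le y^2/2$. Put $y_0=S_n-x$, $h_1=N^{0.6}$ and $h_2=N^{0.1}$. Let $h\in\{h_1,h_2\}$, and let $Y^\circ\ge0$ be a weight depending on $(\xi_j)_{|j|\le N}$ with $\|Y^\circ\|_*\le N^4/2$. Then $(Y^\circ-\Et Y^\circ,K(\cdot/h))$ is an $N$-atom, and $\E K(y_0/h)\le ChQ$. Hence
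\begin{equation}\label{step}
\E[Y^\circ K(y_0/h)]\le ChQ\,\Et Y^\circ+\cA(N).
\end{equation}
Taking $Y^\circ=Y'$ and $h=h_1$ gives
\begin{equation}\label{near}
\big|\E[F(y_0)K(y_0/h_1)]\big|\le CN^{-0.05}Q+\cA(N).
\end{equation}

For the rest of $\E F(y_0)$, translate the $i$-th term of $F$ back by $i$:
$$
\big|\E\big[F(y_0)\big(1-K(y_0/h_1)\big)\big]\big|\le\max_{1\le i\le m}\E\Big[R^4|\kappa(y_0)|\min\Big(1,\frac{(y_0+V_{-i})^2}{h_1^2}\Big)\Big].
$$
The event $\{|y_0|>h_2\}$ contributes at most $CR^7Q/h_2$. On its complement, the integrand is at most $Y^\circ K(y_0/h_2)$, where
$$
Y^\circ=8R^7\big(N^{-1}+1-e^{-V_{-i}^2/h_1^2}\big).
$$
This is a weight with $\|Y^\circ\|_*\le CR^7$, and $\Et Y^\circ\le CR^7N^{-0.2}$ by (\ref{cov}). By (\ref{step}),
$$
\big|\E\big[F(y_0)\big(1-K(y_0/h_1)\big)\big]\big|\le CR^7N^{-0.1}Q+\cA(N).
$$
Adding (\ref{near}) and using (\ref{average}) proves the first assertion.
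\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T4}]
Let $R_j=(n/4)^{1000^{-j}}$ for $j\ge1$. By Lemma \ref{L7} and induction on $j$,
\begin{equation}\label{atoms}
\cA(R_j)\le R_j^{-1}\big(Q+n^{-1/2}\big)\qquad\text{whenever }R_j\ge R_* .
\end{equation}

Let $\chi$ be an even Schwartz probability density with spectrum in $[-1,1]$, and let $\Psi$ be its distribution function. Set
$$
d(h)=\sup_x\Big|\E\Psi\Big(\frac{S_n-x}h\Big)-\E\Psi\Big(\frac{\sigma_n\cN-x}h\Big)\Big|.
$$
We have the usual smoothing inequality
\begin{equation}\label{smooth}
d_n\le2d(h)+Ch/\sigma_n .
\end{equation}
Indeed, choose $A$ with $\int_{|y|>A}\chi\le1/4$. By monotonicity, the difference of the two distribution functions, taken with a suitable sign, is at least $d_n-Ch/\sigma_n$ on some interval of length $2Ah$. Its convolution with $h^{-1}\chi(\cdot/h)$ at the midpoint is then at least $d_n/2-Ch/\sigma_n$.

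The function $\kappa_0=\Psi-\Psi(\cdot/2)$ is an odd Schwartz function with spectrum in $[-1,1]$. Let $R_*\le h<R_1$, and choose $j$ with $R_{j+1}\le h<R_j$. Then $(1,\kappa_0(\cdot/h))$ is an $R_j$-atom. Since $\int\kappa_0=0$, we also have $|\E\kappa_0((\sigma_n\cN-x)/h)|\le Ch^2/n$. By (\ref{atoms}),
$$
d(h)\le d(2h)+h^{-1}\big(Q+n^{-1/2}\big)+Ch^2/n .
$$
For $h\ge R_1$, Fourier inversion and (\ref{integral}) give $d(h)\le C\rho_n+CnR_1^{1-2a}\le C\rho_n$.

Put $h_0=\max(R_*,16)$ and sum over the values $h=2^lh_0<R_1$, $l\ge0$. With (\ref{smooth}), and since $R_1^2/n\le n^{-1/2}\le\rho_n$, we obtain
$$
d_n\le C\rho_n+4Q/h_0 .
$$
Finally $Q\le2d_n+Cn^{-1/2}$. Hence $d_n\le C\rho_n+d_n/2$, which proves the theorem.
\end{proof}

\end{document}
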